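\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}. }
\newcommand{\done}{\hfill$\square$\medskip}

\title{The separation exponent of the spatial-rank\\ Cram\'er-von Mises-type test for two samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curry, Dang and Sang extended the two-sample Cram\'er-von Mises test to $\R^d$ by computing the energy statistic of the pooled spatial ranks. On the line, the population value $D$ of this criterion is a constant multiple of the squared Cram\'er-von Mises distance. We determine how much of this relation survives in a fixed dimension $d\ge2$. Let $W$ be the projection-averaged Cram\'er-von Mises distance and let $\kappa=\max\{4,d+1\}$. For all distributions without atoms, and pooling weights bounded away from zero, we prove that $W$ is at most $D^{1/\kappa}$ up to a logarithmic factor. No moment or smoothness condition is imposed. Explicit examples show that the exponent cannot be improved. For samples of comparable size with total size $N$, the worst-case separation rate in $W$ of the permutation test is $N^{-1/\kappa}$ up to logarithmic factors, whereas the minimax rate is known to be $N^{-1/2}$. At the population level, no orthogonally equivariant rank function with values in the unit ball of $\R^d$ has an exponent better than $1/(d+1)$.
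\end{abstract}

\section{Introduction}

Suppose that independent samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ are observed in $\R^d$, and that we wish to test
\[
H_0:F=G\qquad\text{against}\qquad H_a:F\ne G.
\]
Throughout, $F$ and $G$ are continuous, which here means only that they have no atoms. Put $N=m+n$, and let $Z_1,\dots,Z_N$ be the pooled sample, with the $X$'s listed first and with empirical distribution $H_N$. With $S(x)=x/|x|$ and $S(0)=0$, the spatial rank of $x$ with respect to a distribution $H$ is
\[
R(x,H)=\int S(x-z)\,dH(z).
\]
Curry, Dang and Sang \cite{CDS} apply the energy statistic \cite{BF,SR} to the ranks $\hat R_i=R(Z_i,H_N)$. This gives
\begin{equation}\label{TM}
T_M=\frac{mn}{N}\Big\{\frac1{mn}\sum_{i\le m<j}|\hat R_i-\hat R_j|-\frac1{2m^2}\sum_{i,j\le m}|\hat R_i-\hat R_j|-\frac1{2n^2}\sum_{i,j>m}|\hat R_i-\hat R_j|\Big\},
\end{equation}
which they calibrate by permutation. For $H=\tau F+(1-\tau)G$ and $\mu=F-G$, the population counterpart of the expression in braces is
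\begin{equation}\label{D}
D=-\frac12\iint|R(x,H)-R(y,H)|\,d\mu(x)\,d\mu(y).
\end{equation}

When $d=1$, the identity behind Theorem 2.1 of \cite{CDS} gives $D=2\int(F-G)^2dH$, so the test measures exactly the Cram\'er-von Mises distance. For general $d$, Theorem 4.1 of \cite{CDS} states that $D\ge0$, with equality only if $F=G$. The argument given there integrates the univariate result over all directions. That integration produces, in place of $D$, the quantity
\begin{equation}\label{W}
W^2=\iint\big(\mu\{x:a\cdot x\le a\cdot z\}\big)^2\,dH(z)\,d\sigma(a),
\end{equation}
where $\sigma$ is the uniform distribution on the unit sphere. The statement of their theorem is nevertheless correct. For $H$ not concentrated on a line it follows from the injectivity of the spatial rank; see Koltchinskii \cite{Kol}. However, this leaves open how small $D$ can be for a given value of $W$, and hence which alternatives the test can detect.

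In this paper, we answer both questions up to logarithmic factors. In dimension $d\ge2$, with $\tau$ bounded away from $0$ and $1$, the univariate relation $D=2W^2$ becomes a lower bound for $D$ of order $W^\kappa$, where
\[
\kappa=\max\{4,\,d+1\},
\]
and no smaller exponent is possible. The same exponent governs the worst-case power of the test \eqref{TM} with its estimated ranks and its permutation critical value.

The closest work is that of Kim, Balakrishnan and Wasserman \cite{KBW}. They studied $W$, showed that the minimax separation rate in this distance is $m^{-1/2}+n^{-1/2}$, and gave a permutation test that attains it. They also showed that contamination can make the energy test on the raw data powerless. That failure comes from unbounded distances, which ranking removes, so it does not settle the behavior of $T_M$. Deb and Sen \cite{DS} obtained a distribution-free and consistent energy test from optimal transport ranks. Lower bounds for the ordinary energy distance were proved by Hertrich et al.\ \cite{HWAH} in terms of the Wasserstein distance, and by Gerber et al.\ \cite{GJPS} in terms of total variation, for smooth densities and some other classes. Applied to $D$, such bounds concern the laws of the ranks. Our main task is to pass from the ranks back to the data without loss in the exponent, although the rank map depends on an arbitrary distribution $H$ and may be highly degenerate.

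Section \ref{main} states the inequality and its sharpness. The power of the test is the subject of Section \ref{power}, and other rank functions are treated in Section \ref{other}. Section \ref{summary} is a summary, and the proofs are collected in Section \ref{proofs}.

\section{Main Results}\label{main}

From now on we fix $d\ge2$ and $\tau_0\in(0,1/2]$, and assume that $\tau_0\le\tau\le1-\tau_0$. The letters $c$ and $K$ denote positive constants that depend only on $d$ and $\tau_0$. Our first result is a quantitative form of Theorem 4.1 of \cite{CDS}.

\begin{theorem}\label{thm:lower}
For all continuous distributions $F$ and $G$ on $\R^d$,
\[
W\le K\,D^{1/\kappa}\log^6(3/D),
\]
where the right side is read as $0$ if $D=0$.
\end{theorem}

Since $D\le2$, the logarithm is positive. The next theorem shows that $1/\kappa$ cannot be replaced by a larger exponent.

\begin{theorem}\label{thm:example}
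For every $\delta\in(0,1]$ there are distributions $F$ and $G$ on $\R^d$, with bounded and compactly supported densities, such that
\[
W\ge c\,\delta\qquad\text{and}\qquad D\le K\delta^\kappa.
\]
\end{theorem}

Two constructions are needed. In both, $H$ is the law of $e^{\Lambda U}V$, where $U$ is uniform on $(0,1)$, $V$ is an independent random unit vector, and $\Lambda$ is large, depending on $\delta$. For $d\ge3$, the direction $V$ is uniform, and $F-G$ alternates in sign on about $1/\delta$ concentric shells. Halfspaces detect each shell, whereas in rank space the shells are thin and their contributions to the energy nearly cancel. For $d=2$ a different alternative is worse. There $V$ lies in an arc of length of order $\delta^2$, and the sign of $F-G$ changes across the arc.

To prove Theorem \ref{thm:lower}, we write $F-G$ as a sum of transfers of mass between points whose ranks are within distance $h$, for dyadic $h$. The size of $D$ limits how much mass is moved. The size of $W$ is controlled by how much of this mass crosses a random hyperplane through a random observation. For a single pair of points with rank distance $h$, the elementary bound on the crossing probability is of order $h^{1/2}$. Lemma \ref{lem:rho} improves this to order $h$ on average, up to logarithms. Lemmas \ref{lem:cone} and \ref{lem:cross} then limit how many pairs one hyperplane can cross.

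\begin{remark}\rm
Theorem 2 of \cite{HWAH} bounds the $1$-Wasserstein distance between the two rank distributions by $KD^{1/(2d+2)}$. Together with the elementary bound \eqref{holder} below, this gives only $W\le KD^{1/(8d+8)}$.
\end{remark}

\section{Power of the Test}\label{power}

Now let $\tau=m/N$ and fix a level $\alpha\in(0,1)$. The permutation $p$-value is the fraction of relabelings of the pooled sample whose statistic is at least the observed $T_M$. The test rejects when this fraction is at most $\alpha$.

\begin{theorem}\label{thm:power}
Let $N\to\infty$ with $\tau_0\le m/N\le1-\tau_0$.
\begin{enumerate}
\item[(a)] The power of the test tends to $1$ uniformly over all continuous $F,G$ with $W\ge N^{-1/\kappa}\log^7N$.
\item[(b)] There is a sequence of pairs $F,G$, having densities and satisfying $W\ge cN^{-1/\kappa}/\log N$, along which the power tends to $\alpha$.
\end{enumerate}
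\end{theorem}

Part (a) gives a precise meaning to the robustness of $T_M$: the guarantee holds whatever the tails of $F$ and $G$ may be. Part (b) shows that the test is not minimax rate optimal in $W$ in any dimension $d\ge2$. Apart from logarithms, it needs $\delta^{-4}$ observations for $d=2,3$, and $\delta^{-(d+1)}$ observations for $d\ge4$, to detect every alternative with $W\ge\delta$. The test of \cite{KBW} needs only order $\delta^{-2}$. This comparison concerns the worst case, and it does not order the two tests at a given alternative.

\section{Extension to Other Ranks}\label{other}

It is suggested in \cite{CDS} that other multivariate ranks be used in \eqref{TM}. Consider a measurable rank function $R^*(x,H)$ with values in the unit ball of $\R^d$. Call it orthogonally equivariant if $R^*(Ox,H\circ O^{-1})=OR^*(x,H)$ for every orthogonal matrix $O$. The spatial rank and the center-outward distribution function of Hallin et al.\ \cite{HBCM} are examples. If $H$ is spherically symmetric, then $R^*(x,H)$ is fixed by every orthogonal map that fixes $x$. Hence
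\begin{equation}\label{radial}
R^*(x,H)=\psi(|x|)S(x),\qquad|\psi|\le1.
\end{equation}
Let $D^*$ be defined by \eqref{D} with $R^*$ in place of $R$.

\begin{theorem}\label{thm:other}
For every $\delta\in(0,1]$ there is a spherically symmetric $H$, with a bounded and compactly supported density, that has the following property. For every measurable map of the form \eqref{radial} there are distributions $F,G$ with $\tau F+(1-\tau)G=H$ and
\[
W\ge c\,\delta,\qquad D^*\le K\delta^{d+1}.
\]
\end{theorem}

No regularity or monotonicity of $\psi$ is assumed, so bounded radial score functions are covered. By Theorems \ref{thm:lower} and \ref{thm:other}, when $d\ge3$ the spatial rank already has the best population exponent in this class.

\section{Summary}\label{summary}

The identity between rank energy and Cram\'er-von Mises distance is special to the line. In dimension $d\ge2$, for continuous distributions and comparable weights, the spatial rank energy controls the projection-averaged distance with the sharp exponent $1/\max\{4,d+1\}$, up to logarithms. This is also the worst-case separation exponent of the permutation test. For $d\ge3$, no bounded orthogonally equivariant rank in $\R^d$ improves the population exponent.

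We have not determined the correct powers of the logarithms, nor whether another equivariant rank improves on the exponent $1/4$ in the plane. Our examples spread their mass over many orders of magnitude, so better rates may hold over narrower classes of distributions.

\section{Proofs}\label{proofs}

We write $A\lesssim B$ for $A\le KB$, and $R(x)$ for $R(x,H)$. Balls $B(z,r)$ are closed. Note that $|\mu|\le H/\tau_0$. Put $c_d=\int|a_1|\,d\sigma(a)$, and define $\Phi:\R^d\to L^2(d\sigma\,dt)$ by
\[
\Phi(p)(a,t)=c_d^{-1/2}\big(\one\{t<a\cdot p\}-\one\{t<0\}\big).
\]
Then $\Phi(0)=0$ and $\|\Phi(p)-\Phi(p')\|^2=|p-p'|$. For a compactly supported signed measure $\eta$ of total mass zero,
\begin{equation}\label{energy}
-\frac12\iint|p-p'|\,d\eta(p)\,d\eta(p')=\Big\|\int\Phi\,d\eta\Big\|^2=c_d'\int\frac{|\hat\eta(\xi)|^2}{|\xi|^{d+1}}\,d\xi,
\end{equation}
with $c_d'>0$. These are the projection formula of \cite{BF} and the Fourier formula of \cite{SR}.

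For a pair $I=(x,y)$ of distinct points put $\ell=|y-x|$, $e=(y-x)/\ell$ and
\[
u(I,z)=S(y-z)-S(x-z),\qquad w(I,z)=\frac{\ell}{|x-z|+|y-z|},\qquad\rho(I)=\int|u(I,z)|\,dH(z).
\]
Expanding the inner product gives $e\cdot u=|u|^2/(2w)$ for $z\ne x,y$. Consequently,
\begin{equation}\label{dw}
|u|\le2w\le2\min\{1,\ell/|x-z|\}
\end{equation}
for all $z$, where the first inequality is that of Dunkl and Williams \cite{DW}, and
\begin{equation}\label{mono}
\int|u|^2\,dH\le\int\frac{|u|^2}{w}\,dH=2e\cdot(R(y)-R(x))\le2|R(y)-R(x)|.
\end{equation}
The quantity $\rho$ is comparable to the angular distance of \cite{KBW}.

Let $0<h\le1/4$ and $L=\log(1/h)$. An \emph{$h$-pairing} is a measure $\gamma$ on the pairs with $|R(x)-R(y)|\le h$, both of whose marginals are at most $H$. It has \emph{load at most $b$} if $\gamma\{R(x)\in B\text{ or }R(y)\in B\}\le b$ for every ball $B$ of radius $h$. Both notions are symmetric in $x$ and $y$. We denote the total mass of $\gamma$ by $s\le1$, and set
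\[
\beta=(b/h)^{1/(d-1)},\qquad\vartheta=(d-2)/(d-1).
\]

The first lemma says that few pairs are long. The count in part (ii) is a discrete form of the fact that monotone maps have locally bounded variation; see Alberti and Ambrosio \cite{AA}.

\begin{lemma}\label{lem:length}
Let $\gamma$ be an $h$-pairing, let $0<t\le r$, and let $E$ be a Borel set of diameter at most $r$.
\begin{enumerate}
\item[(i)] $\gamma\{x\in E,\ \ell\ge t\}\lesssim hr/t$.
\item[(ii)] If $\gamma$ has load at most $b$ and $R(E)$ has diameter at most $v$, then $\gamma\{x\in E,\ \ell\ge t\}\lesssim\beta(h+v)r/t$.
\item[(iii)] For every $z$, $\displaystyle\int_{\{|x-z|\le r,\ \ell\ge t\}}w(I,z)\,d\gamma\lesssim h\,(1+\log(r/t))^2$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lem:length}}(i) Let $H^a$ be the image of $H$ under $z\mapsto a\cdot z$. It has no atoms for $\sigma$-almost every $a$, by Fubini's theorem. Since $S(p)=c_d^{-1}\int a\,\mathrm{sign}(a\cdot p)\,d\sigma(a)$, each pair satisfies
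\[
\int(a\cdot e)_+\,H^a\big((a\cdot x,a\cdot y)\big)\,d\sigma(a)\lesssim e\cdot(R(y)-R(x))\le h.
\]
Choose $c_0>0$ with $\sigma\{a_1>c_0\}=1/4$. By Markov's inequality there is a constant $K_0$ such that, for each pair, the directions with
\begin{equation}\label{gooda}
a\cdot e>c_0,\qquad H^a\big((a\cdot x,a\cdot y)\big)\le K_0h
\end{equation}
have measure at least $1/8$. Fix $a$ with $H^a$ atomless, and cover the projection of $E$ by $O(r/t)$ intervals $[k-c_0t,k]$. If $\ell\ge t$, \eqref{gooda} holds and $a\cdot x$ lies in such an interval, then $a\cdot x$ belongs to $\{p\le k:H^a((p,k))\le K_0h\}$. This set has $H^a$-measure at most $K_0h$. Thus the pairs with $x\in E$, $\ell\ge t$ and \eqref{gooda} have mass $O(hr/t)$. Integration over $a$ proves (i).

(ii) Translate so that $0\in E$. The function $\Psi(x)=\int(|x-z|-|z|)\,dH(z)$ is convex with gradient $R$. Define
\[
f(p)=\max_{|\xi|\le2r}\{p\cdot\xi-\Psi(\xi)\},
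\]
which is convex and $2r$-Lipschitz. Let $J(p)\ge0$ be the average of $f$ over $B(p,3h)$ minus $f(p)$.

Take a pair with $x\in E$ and $\ell\ge t$, and put $p_0=R(x)$. The maximum defining $f(p_0)$ is attained at $x$. By convexity along the segment from $x$ to $y$,
\[
\Psi(x+te)-\Psi(x)-tp_0\cdot e\le te\cdot(R(y)-R(x))\le th.
\]
Using $\xi=x+te$ in $f(p_0+q)$ and $\xi=x$ in $f(p_0-q)$, we obtain
\[
f(p_0+q)+f(p_0-q)-2f(p_0)\ge t(q\cdot e-h).
\]
Let $|p-p_0|\le h$, and let $g\ge0$ be $f$ minus a supporting affine function at $p$. Then $g(p_0+q)+g(p_0-q)\ge t(q\cdot e-h)_+$, and $J(p)$ is the average of $g$ over $B(p,3h)$. Integrating over $|q|\le2h$ gives $J(p)\gtrsim th$.

Let $B'$ be a ball of radius $v+h$ centered at a point of $R(E)$. We integrate the last bound over $p\in B(R(x),h)$ and then over the pairs. By the load condition,
\[
th^{d+1}\gamma\{x\in E,\ \ell\ge t\}\lesssim b\int_{B'}J(p)\,dp.
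\]
Now $2J(p)$ is the average over $|q|\le3h$ of $f_q(p)-f_q(p-q)$, where $f_q(p)=f(p+q)-f(p)=O(rh)$. The symmetric difference of $B'$ and $B'-q$ has volume $O(h(v+h)^{d-1})$. Hence $\int_{B'}J\lesssim rh^2(v+h)^{d-1}$. Together with (i), this gives
\[
\gamma\{x\in E,\ \ell\ge t\}\lesssim\frac{hr}{t}\min\big\{1,\ [\beta(1+v/h)]^{d-1}\big\}\le\frac rt\,\beta(h+v).
\]

(iii) Put $\ell'=\min\{\ell,r\}$ and $r'=\max\{\ell',|x-z|\}$. Both lie in $[t,r]$, and $w\le\ell'/r'$. Sort the pairs by the dyadic sizes of $\ell'$ and $r'$. By (i), each class contributes $O(h)$ to the integral. \done

Inequality \eqref{mono} gives $\rho^2\le2h$ for each pair. On average much more is true.

\begin{lemma}\label{lem:rho}
Every $h$-pairing satisfies $\int\rho^2\,d\gamma\lesssim h^2L^4$.
\end{lemma}

\pf{Lemma \ref{lem:rho}}Put $M_z(r)=h+H(B(z,r))$. If $Z\sim H$, then $H(B(x,|x-Z|))$ is stochastically at least as large as a uniform variable on $(0,1)$. Therefore, for every $x$,
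\begin{equation}\label{row}
\int\frac{dH(z)}{M_x(|x-z|)}\le\log(1+1/h)\lesssim L.
\end{equation}
Given $I$ and $z\ne x,y$, let $r_-$ and $r_+$ be the smaller and the larger of $|x-z|$ and $|y-z|$. Write $M^-=M_z(hr_-)$ and $M^+=M_z(r_+/h)$. For $r>0$ let
\[
\mathcal P(z,r)=\{I:\ w(I,z)\ge h,\ hr_-\le r\le r_+/h\}.
\]
A pair in this set has $\ell\ge hr_+\ge h^2r$, and has an endpoint within $r/h$ of $z$. Applying Lemma \ref{lem:length}(iii) to each endpoint, we get
\begin{equation}\label{column}
\int_{\mathcal P(z,r)}w(I,z')\,d\gamma(I)\lesssim hL^2\qquad\text{whenever }|z'-z|\le r.
\end{equation}

Split $\rho=\rho_0+\rho_1+\rho_2$ by integrating over the following sets of $z$:
\[
\mathcal Z_0=\{w<h\},\qquad\mathcal Z_1=\{w\ge h,\ M^+>2M^-\},\qquad\mathcal Z_2=\{w\ge h,\ M^+\le2M^-\}.
\]
By \eqref{dw}, $\rho_0\le2h$.

For $k\ge1$ let $r_k(z)>0$ be the least $r$ with $M_z(r)\ge2^kh$. There are $O(L)$ values of $k$ for which it exists. If $z\in\mathcal Z_1$, then $I\in\mathcal P(z,r_k(z))$ for one of them. The Cauchy-Schwarz inequality and \eqref{mono} give $\rho_1^2\le2h\int_{\mathcal Z_1}w\,dH$. So \eqref{column} yields $\int\rho_1^2\,d\gamma\lesssim h^2L^3$.

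Now let $z\in\mathcal Z_2$. By \eqref{dw},
\begin{equation}\label{inner}
|u(I,z')-u(I,z)|\le4h\qquad\text{for }|z'-z|\le hr_-,
\end{equation}
and $|u(I,z')|\le8h$ for $|z'-z|>r_+/h$. Let $A$ be the remaining annulus $hr_-<|z'-z|\le r_+/h$. The vector $\int u(I,z')\,dH(z')=R(y)-R(x)$ has length at most $h$. It follows that
\[
M^+|u(I,z)|\le2M^-|u(I,z)|\lesssim h+\int_A|u(I,z')|\,dH(z').
\]
We square this bound, apply Cauchy-Schwarz and \eqref{mono}, and divide by $M^+$. For $z'\in A$ we have $M^+\ge M_z(|z-z'|)$ and $I\in\mathcal P(z,|z-z'|)$. Hence
\begin{equation}\label{plateau}
M^+|u(I,z)|^2\lesssim\frac{h^2}{M^+}+h\int\frac{\one\{I\in\mathcal P(z,|z-z'|)\}\,w(I,z')}{M_z(|z-z'|)}\,dH(z').
\end{equation}
Also $M^+\ge M_x(|x-z|)$, so that $\int dH(z)/M^+\lesssim L$ by \eqref{row}. Thus
\[
\rho_2^2\lesssim L\int_{\mathcal Z_2}M^+|u(I,z)|^2\,dH(z).
\]
Insert \eqref{plateau} and integrate over $\gamma$. By \eqref{column} and \eqref{row}, $\int\rho_2^2\,d\gamma\lesssim h^2L^2+h^2L^4$. \done

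Next we bound the mass of the pairs that are seen from $z$ in nearly the same direction.

\begin{lemma}\label{lem:cone}
Let $\gamma$ be an $h$-pairing of mass $s$ and load at most $b$. Fix a point $z$, a unit vector $e_0$, and numbers $h^2/2\le t\le\theta\le2$ and $0<M\le2$. The set $\mathcal A$ of pairs with
\[
|u(I,z)|\ge t,\qquad|S(x-z)-e_0|\le\theta,\qquad H(B(z,h|x-z|))\le2M
\]
satisfies $\gamma(\mathcal A)\lesssim\beta\theta\,(L/t+s^\vartheta M/h)$.
\end{lemma}

\pf{Lemma \ref{lem:cone}}Take $z=0$. For $k\in\mathbb Z$ put $\lambda_k=(1+\theta)^k$ and
\[
E_k=\{x:\ |S(x)-e_0|\le\theta,\ \lambda_k\le|x|<\lambda_{k+1}\},\qquad
v_k=\int_{|z'|>h\lambda_k}\min\Big\{1,\frac{\theta\lambda_k}{|\lambda_k-|z'||}\Big\}\,dH(z').
\]
We claim that $\sum_kv_k\lesssim L$. Fix $z'\ne0$ and sum the integrands. The terms with $\lambda_k\le|z'|/2$ are bounded by a geometric series with sum $O(1)$. The terms with $|z'|/2<\lambda_k<2|z'|$ are bounded by a harmonic sum of size $O(\log(4/\theta))=O(L)$. There are $O(L/\theta)$ terms with $2|z'|\le\lambda_k<|z'|/h$, each at most $2\theta$. This proves the claim.

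We consider only those $k$ for which some pair of $\mathcal A$ has $x\in E_k$. For these, $H(B(0,h\lambda_k))\le2M$. Since $E_k\subset B(\lambda_ke_0,2\theta\lambda_k)$, inequality \eqref{dw} gives
\begin{equation}\label{axis}
|R(x)-R(\lambda_ke_0)|\lesssim M\theta+v_k,\qquad x\in E_k.
\end{equation}
Moreover, each pair of $\mathcal A$ with $x\in E_k$ has $\ell\ge t\lambda_k/2$, again by \eqref{dw}. If $v_k\ge M\theta+h$, Lemma \ref{lem:length}(ii) bounds the mass of these pairs by $K\beta v_k\theta/t$. The total over such $k$ is $O(\beta\theta L/t)$.

For the other $k$, \eqref{axis} places $R(x)$ within $\delta=K(M\theta+h)$ of the set $\Gamma=\{R(\lambda e_0):\lambda>0\}$, where $h\le\delta\lesssim1$. For every $z'$ the map $\lambda\mapsto S(\lambda e_0-z')$ has total variation at most $\pi$. So $\Gamma$ is a curve of length at most $\pi$, and its $\delta$-neighborhood is covered by $O(\delta^{d-1}/h^d)$ balls of radius $h$. The remaining pairs therefore have mass at most a constant times
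\[
\min\{s,(\beta\delta/h)^{d-1}\}\le s^\vartheta\beta\delta/h\lesssim s^\vartheta\beta M\theta/h+\beta.
\]
Since $\theta L/t\ge1$, the lemma follows. \done

The mass of the pairs that are separated by a hyperplane is
\[
C_\gamma(a,z)=\int\big|\one\{a\cdot x\le a\cdot z\}-\one\{a\cdot y\le a\cdot z\}\big|\,d\gamma(x,y).
\]
For one pair and $z\ne x,y$, the separating directions have $\sigma$-measure equal to the angle between $x-z$ and $y-z$ divided by $\pi$. This is at most $|u(I,z)|/2$.

\begin{lemma}\label{lem:cross}
Every $h$-pairing of mass $s$ and load at most $b$ satisfies
\[
\|C_\gamma\|_{L^2(\sigma\otimes H)}\lesssim L^4(hbs)^{1/\kappa}.
\]
\end{lemma}

\pf{Lemma \ref{lem:cross}}We may assume $s>0$. Fix $z$. The part of $C_\gamma(\cdot,z)$ that comes from pairs with $|u(I,z)|\le h^2$ is at most $s$ and has integral at most $sh^2$. So its squared $L^2(\sigma)$ norm is at most $h^2s^2$. Sort the other pairs into $O(L^2)$ classes, according to which endpoint is nearer to $z$ and according to the numbers $t\in\{1,1/2,1/4,\dots\}$ and $M\in\{h,2h,4h,\dots\}$ for which
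\[
t<|u(I,z)|\le2t,\qquad M\le h+H(B(z,hr_-))<2M.
\]
Consider one class $\mathcal K$. By symmetry, suppose that $x$ is the nearer endpoint. Integrating \eqref{inner}, which holds for every pair, over $B(z,hr_-)$ shows that
\begin{equation}\label{Mt}
Mt\le\rho(I)+6h,\qquad I\in\mathcal K.
\end{equation}

If $a$ separates a pair of $\mathcal K$, then $|a\cdot S(x-z)|\le2t$. For unit vectors $p$ and $p'$,
\[
\sigma\{|a\cdot p|\le2t,\ |a\cdot p'|\le2t\}\lesssim\frac{t^2}{\max\{t,\min(|p-p'|,|p+p'|)\}}.
\]
Indeed, the part of the unit ball lying over this set of directions is contained in two slabs of width $4t$, and the right side bounds the volume of their intersection with the ball. Let $C_{\mathcal K}$ be the contribution of $\mathcal K$ to $C_\gamma(\cdot,z)$. We expand its square, and apply Lemma \ref{lem:cone} with $e_0=\pm S(x-z)$ and the $O(L)$ values $\theta=t,2t,\dots,2$. With \eqref{Mt}, this gives
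\[
\int C_{\mathcal K}^2\,d\sigma\lesssim\gamma(\mathcal K)\sum_\theta\frac{t^2}{\theta}\,\beta\theta\Big(\frac Lt+\frac{s^\vartheta M}{h}\Big)
\lesssim L^2\beta\int_{\mathcal K}|u(I,z)|\Big(1+\frac{s^\vartheta\rho(I)}{h}\Big)d\gamma.
\]
Combining the classes by Cauchy-Schwarz costs another factor $O(L^2)$. We integrate over $z$ and use Lemma \ref{lem:rho}, which also gives $\int\rho\,d\gamma\lesssim hL^2s^{1/2}$. The result is
\[
\|C_\gamma\|^2\lesssim h^2s^2+L^4\beta\int\Big(\rho+\frac{s^\vartheta\rho^2}{h}\Big)d\gamma\lesssim h^2s^2+L^8\beta h\,(s^{1/2}+s^\vartheta).
\]
The ranks lie in the unit ball, so $s\lesssim A:=b/h^d$. Hence $\beta=hA^{1/(d-1)}\gtrsim hs$, and the term $h^2s^2$ can be absorbed.

If $d=2$, we have proved $\|C_\gamma\|^2\lesssim L^8b$. Since $C_\gamma\le s$, we also have $\|C_\gamma\|^2\le s\int\rho\,d\gamma\lesssim L^2hs$. The geometric mean of these two bounds proves the lemma.

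If $d\ge3$, then $\vartheta\ge1/2$ and $\|C_\gamma\|^2\lesssim L^8\beta hs^{1/2}$. Using $A\gtrsim s$, we find
\[
\frac{\beta hs^{1/2}}{(hbs)^{2/(d+1)}}=A^{-\frac{d-3}{d^2-1}}\,s^{\frac{d-3}{2(d+1)}}\lesssim s^{\frac{(d-3)^2}{2(d^2-1)}}\le1,
\]
which is the required bound. \done

The next proof uses a smooth version of the dyadic decomposition that is familiar from estimates of Wasserstein distances, as in \cite{FG}.

\pf{Theorem \ref{thm:lower}}Fix $\Delta\in(0,2]$ with $\Delta\ge D$, and put $L_\Delta=\log(3/\Delta)$. It suffices to show that $W\lesssim\Delta^{1/\kappa}L_\Delta^6$. For a signed measure $\nu$, let $\|\nu\|_*$ be the $L^2(\sigma\otimes H)$ norm of $(a,z)\mapsto\nu\{x:a\cdot x\le a\cdot z\}$. Then $W=\|\mu\|_*$, and $\|\nu\|_*$ is at most the total variation of $\nu$. For point masses, \eqref{mono} gives
\begin{equation}\label{holder}
\|\delta_x-\delta_y\|_*\le(\rho(x,y)/2)^{1/2}\le|R(x)-R(y)|^{1/4}.
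\end{equation}

Choose a smooth $\varphi\ge0$, supported in $[-1,1]^d$, with $\sum_{k\in\mathbb Z^d}\varphi(p-k)=1$. Put $\varphi_{jk}(x)=\varphi(2^jR(x)-k)$. Let $H_{jk}$ be the probability measure proportional to $\varphi_{jk}H$, omitting the indices for which that measure is zero. Define $\mu_j=\sum_k(\int\varphi_{jk}\,d\mu)H_{jk}$. For fixed $j\ge0$,
\begin{equation}\label{tele}
\mu_{j+1}-\mu_j=\sum_{k,l}a_{kl}\,(H_{j+1,l}-H_{jk}),\qquad a_{kl}=\int\varphi_{jk}\,\varphi_{j+1,l}\,d\mu.
\end{equation}
Only $O(2^{jd})$ of the coefficients are nonzero. Let $g(p)=\sum a_{kl}\varphi(2^jp-k)\varphi(2^{j+1}p-l)$. The supports of its terms have bounded overlap, so
\[
\int|\hat g(\xi)|^2|\xi|^{d+1}d\xi\lesssim\|g\|_2\,\|\nabla^{d+1}g\|_2\lesssim2^j\sum a_{kl}^2.
\]
On the other hand, $\sum a_{kl}^2=\int g(R(x))\,d\mu(x)$. By Parseval's formula, Cauchy-Schwarz and \eqref{energy}, the square of this integral is at most $K\Delta\int|\hat g|^2|\xi|^{d+1}$. Therefore
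\begin{equation}\label{bessel}
\sum_{k,l}a_{kl}^2\lesssim2^j\Delta.
\end{equation}

Let $j_0$ be the least $j$ with $3\sqrt d\,2^{-j}\le1/4$, and let $j_1=j_0+\lceil\log_2(3/\Delta)\rceil$. By \eqref{bessel} at $j=j_0$, we have $\|\mu_{j_0}\|_*\le\sum|a_{kl}|\lesssim\Delta^{1/2}$. Since
\[
\mu-\mu_{j}=\sum_k\int(\delta_x-H_{jk})\,\varphi_{jk}(x)\,d\mu(x),
\]
inequality \eqref{holder} gives $\|\mu-\mu_{j_1}\|_*\lesssim\Delta^{1/4}$. Both bounds are $O(\Delta^{1/\kappa})$.

Now let $j_0\le j<j_1$ and $h=3\sqrt d\,2^{-j}$, so that $L\lesssim L_\Delta$. The terms of \eqref{tele} with $|a_{kl}|\le2^{-jd}\Delta$ have total variation $O(\Delta)$. The others fall into $O(L_\Delta)$ groups of the form $b<|a_{kl}|\le2b$. For one group, define
\[
\gamma=\tau_0\sum_{b<|a_{kl}|\le2b}|a_{kl}|\;H_{jk}\otimes H_{j+1,l}.
\]
Because $\tau_0|a_{kl}|\le\int\varphi_{jk}\varphi_{j+1,l}\,dH$, both marginals of $\gamma$ are at most $H$. If $a_{kl}\ne0$, the two supporting cubes in rank space meet, so $|R(x)-R(y)|\le h$ for $\gamma$-almost every pair. The diagonal is null because $H$ has no atoms. Thus $\gamma$ is an $h$-pairing. A ball of radius $h$ meets a bounded number of cubes, so the load is $O(b)$. By \eqref{bessel}, the mass $s$ satisfies $bs\le\sum a_{kl}^2\lesssim\Delta/h$.

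The contribution of this group to \eqref{tele} has $\|\cdot\|_*$ norm at most $\|C_\gamma\|/\tau_0$, which is $O(L_\Delta^4\Delta^{1/\kappa})$ by Lemma \ref{lem:cross}. Summing over the $O(L_\Delta)$ groups and the $O(L_\Delta)$ values of $j$ finishes the proof. \done

We turn to the examples. Let $H$ be the law of $e^{\Lambda U}V$ as in Section \ref{main}, where $V$ has a bounded density on the sphere. Then $H$ has a bounded and compactly supported density. A function $q(U,V)$ with $|q|\le1$ and $\E q=0$ may be regarded as a function on the support of $H$. It defines the distributions
\[
F=(1+(1-\tau)q)H,\qquad G=(1-\tau q)H,
\]
which have mixture $H$ and difference $\mu=qH$. For $u\in(0,1)$ and a unit vector $v$, as $\Lambda\to\infty$,
\[
\one\{e^{\Lambda U}a\cdot V\le e^{\Lambda u}a\cdot v\}\longrightarrow\one\{U>u,\ a\cdot V<0\}+\one\{U<u,\ a\cdot v>0\}
\]
almost everywhere. By dominated convergence, and uniformly in $q$,
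\begin{equation}\label{Wlimit}
W\longrightarrow\Big\|\E\big[q\,\one\{U>u,\ a\cdot V<0\}\big]+\one\{a\cdot v>0\}\,\E\big[q\,\one\{U<u\}\big]\Big\|_2.
\end{equation}
In this norm, $a\sim\sigma$ and $(u,v)$ independently has the law of $(U,V)$.

We shall use the theorem of Hobby and Rice \cite{HR,Pin}: given $k$ integrable functions on $[0,1]$, there is a step function with values $\pm1$ and at most $k$ sign changes that is orthogonal to all of them.

\pf{Theorem \ref{thm:other}}Let $V$ be uniform on the sphere, let $q=q(U)$, and put $Q(u)=\int_0^uq$. The function inside the norm in \eqref{Wlimit} is $\pm Q(u)/2$. Let $J=\lceil1/\delta\rceil$ and $J'=4(d+2)J$. Suppose that $q=\pm1$ is constant on each of at most $J'$ intervals, with lengths $l_i$ summing to one. Since $Q$ has slope $\pm1$ on each of them,
\[
\int_0^1Q^2\ge\sum_i l_i^3/12\ge1/(12J'^2).
\]
Hence we can fix $\Lambda$, depending only on $J$ and $d$, so that $W\ge c\delta$ for every such $q$ of mean zero. This determines $H$.

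Given $\psi$, put $y(u)=|\psi(e^{\Lambda u})|^{1/d}\in[0,1]$. Cut $[0,1]$ at the points $i/J$, $0\le i\le J$, and at the $i/J$-quantiles of $y(U)$, $0<i<J$. Call the cut points and the open intervals between them cells. There are fewer than $4J$ cells. Each open cell $E$ has length $|E|\le1/J$ and satisfies $P(y(U)\in E)\le1/J$. The Hobby-Rice theorem gives $q=\pm1$, with fewer than $J'$ sign changes, such that
\begin{equation}\label{moments}
\int_0^1q(u)\,y(u)^j\,\one\{y(u)\in E\}\,du=0\qquad\text{for every cell $E$ and }0\le j\le d+1.
\end{equation}
In particular $q$ has mean zero, so $W\ge c\delta$.

It remains to bound $D^*$. Let $g(\xi)=\sigma\{a_1>\xi^{-d}\}$ for $\xi>1$, and $g(\xi)=0$ for $\xi\le1$. The image $\eta$ of $\mu$ under $R^*$ is spherically symmetric. By the first equality in \eqref{energy} and the substitution $t=x^d$,
\begin{equation}\label{Dstar}
D^*=\frac2{c_d}\int_0^1\big(\eta\{p_1>t\}\big)^2dt=\frac{2d}{c_d}\int_0^1\Big(\int_0^1q(u)\,g(y(u)/x)\,du\Big)^2x^{d-1}\,dx.
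\end{equation}
Put $\lambda=(d-1)/2$. The density of $a_1$ is proportional to $(1-t^2)^{(d-3)/2}$. So on $[1,2]$ the function $g$ is $(\xi-1)^\lambda$ times a smooth function, and on $[2,\infty)$ it is a smooth function of $1/\xi\in[0,1/2]$. It follows that
\[
\big|\partial_y^{\,k}\,g(y/x)\big|\lesssim x^{-\lambda}(y-x)^{\lambda-k},\qquad y>x,\quad0\le k\le d+2.
\]

Split the inner integral in \eqref{Dstar} according to the cell that contains $y(u)$. The one-point cells contribute zero by \eqref{moments}. An open cell $E$ contributes at most
\[
KJ^{-1}x^{-\lambda}|E|^\lambda\,\omega_E(x),\qquad\omega_E(x)=\big(1+\mathrm{dist}(x,E)/|E|\big)^{-2},
\]
in absolute value. If $\mathrm{dist}(x,E)\le|E|$, this follows from the bound with $k=0$. If $E$ lies to the left of $x$, the contribution is zero. In the remaining case, \eqref{moments} allows us to subtract a Taylor polynomial of degree $d+1$, and we use the bound with $k=d+2\ge\lambda+2$.

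Let $f\ge0$ be in $L^2(\R)$, with Hardy-Littlewood maximal function $f^*$. Then $\int\omega_Ef\lesssim|E|\inf_Ef^*\le\int_Ef^*$. The cells are disjoint, so the maximal theorem gives $\sum_E\int\omega_Ef\lesssim\|f\|_2$. By duality, $\|\sum_E\omega_E\|_2\lesssim1$. Since $x^{-2\lambda}x^{d-1}=1$ and $|E|\le1/J$, we conclude from \eqref{Dstar} that $D^*\lesssim J^{-2-2\lambda}\le\delta^{d+1}$. \done

\pf{Theorem \ref{thm:example}}For $d\ge3$, apply Theorem \ref{thm:other} to the spatial rank. For $d=2$, put $h=\delta^2$ and take
\[
V=(\cos h\Theta,\ \sin h\Theta),\qquad q=\cos\pi\Theta,
\]
with $\Theta$ uniform on $(-1,1)$. Then $\E q=\E q\Theta=0$. The function in \eqref{Wlimit} equals $(1-u)\E[q\one\{a\cdot V<0\}]$. If $a$ is orthogonal to $(\cos h\theta,\sin h\theta)$ with $|\theta|<1$, this expectation has absolute value $|\sin\pi\theta|/(2\pi)$. For all other $a$ it is zero. Hence $W^2\to h/(12\pi^3)$ as $\Lambda\to\infty$.

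For $v=(\cos h\theta,\sin h\theta)$, dominated convergence gives
\[
R(e^{\Lambda u}v)\longrightarrow uv-(1-u)\E V=(2u-1,\ hu\theta)+O(h^2).
\]
Let primes denote an independent copy, and put $A=2(U-U')$ and $B=U\Theta-U'\Theta'$. Then
\[
\lim_{\Lambda\to\infty}D=-\tfrac12\E\big[qq'\sqrt{A^2+h^2B^2}\,\big]+O(h^2).
\]
Given $U$ and $U'$, both $qq'$ and $qq'B^2$ have mean zero. We may therefore subtract either $|A|$ or $|A|+h^2B^2/(2|A|)$ from the square root. So the conditional expectation is $O(\min\{h,h^4/|A|^3\})$. As $A$ has a bounded density, the limit of $D$ is $O(h^2)$. For large $\Lambda$ we obtain $W\ge c\delta$ and $D\le K\delta^4$. \done

Finally we consider the test. Put $c_i=m^{-1}\sqrt{mn/N}$ for $i\le m$ and $c_i=-n^{-1}\sqrt{mn/N}$ for $i>m$, so that $\sum c_i=0$ and $\sum c_i^2=1$. Define
\[
\hat\xi=\sum_ic_i\Phi(\hat R_i),\qquad\xi=\sum_ic_i\Phi(R(Z_i)).
\]
By \eqref{energy}, independence, and the bound $\|\Phi\|\le1$ on the unit ball,
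\begin{equation}\label{xi}
T_M=\|\hat\xi\|^2,\qquad\|\E\xi\|^2=\frac{mn}ND,\qquad\E\|\xi-\E\xi\|^2\le1.
\end{equation}
The last lemma controls the effect of estimating the ranks.

\begin{lemma}\label{lem:oracle}
(i) For every $p$ and $t>0$, $H\{x:|R(x)-p|\le t\}\le4t$.

(ii) If $m,n\ge2$ and $|\mu|\le\varepsilon H$, then $\E\|\hat\xi-\xi\|^2\lesssim N^{-1/2}+\varepsilon+\varepsilon^2\log N$.
\end{lemma}

\pf{Lemma \ref{lem:oracle}}(i) Call the set $E$. For distinct $x,y\in E$, \eqref{mono} gives
\[
2t\ge\int_E(1-\cos\angle xzy)\,dH(z).
\]
The cosines of the angles of a triangle sum to at most $3/2$. Integrating over $x,y\in E$ and symmetrizing, we get $2tH(E)^2\ge H(E)^3/2$.

(ii) Write $e(x)=\Phi(R(x,H_N))-\Phi(R(x))$. Condition on two observations from each sample, with values $z_1,\dots,z_4$ in some order. Let
\[
\zeta(x)=\frac1N\sum\big(S(x-Z_i)-\E S(x-Z_i)\big),
\]
summed over the other $N-4$ observations. Then $\E\zeta(x)=0$, $\E|\zeta(x)|^2\le1/N$, and $|R(x,H_N)-R(x)-\zeta(x)|\le8/N$. In particular, $\E\|e(Z_i)\|^2\lesssim N^{-1/2}$.

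Let $k(z_1,\dots,z_4)$ be the conditional expectation of $\langle e(z_1),e(z_2)\rangle$. It does not depend on which two of the four values came from $F$. Expanding the square gives
\[
\E\|\hat\xi-\xi\|^2=O(N^{-1/2})+\frac{mn}N\int k\,d\Pi,\qquad\Pi=FFGG+GGFF-FGFG-GFFG,
\]
where juxtaposition denotes product measure. The signed measure $\Pi$ has total variation $O(\varepsilon)$, and its marginal on $(z_1,z_2)$ is $\mu\otimes\mu$. By polarization, $k=k_0(z_1,z_2)+O(1/N)$, where $r=R(z_1)-R(z_2)$ and
\[
k_0=\tfrac12\E\big[\,|r+\zeta(z_1)|+|r-\zeta(z_2)|-|r+\zeta(z_1)-\zeta(z_2)|-|r|\,\big].
\]
A centered vector $\zeta'$ with $\E|\zeta'|^2\le4/N$ satisfies $|r|\le\E|r+\zeta'|\le(|r|^2+4/N)^{1/2}$. Hence $|k_0|\lesssim N^{-1}(|r|+N^{-1/2})^{-1}$. By (i), $\iint|k_0|\,dH\,dH\lesssim N^{-1}\log N$. Therefore $N|\int k\,d\Pi|\lesssim\varepsilon^2\log N+\varepsilon$. \done

\pf{Theorem \ref{thm:power}}For vectors $f_1,\dots,f_N$ in a Hilbert space, with mean $\bar f$, and a uniform random permutation $\varpi$,
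\begin{equation}\label{perm}
\E\Big\|\sum_ic_{\varpi(i)}f_i\Big\|^2=\frac1{N-1}\sum_i\|f_i-\bar f\|^2\le\frac1{N-1}\sum_i\|f_i\|^2.
\end{equation}

(a) By \eqref{perm} and Markov's inequality, the $p$-value is at most $2/T_M$. If $D\le N^{-1}\log^2N$, then Theorem \ref{thm:lower} gives $W\lesssim N^{-1/\kappa}\log^{13/2}N$ for large $N$. So, for large $N$, every alternative in (a) has $D>N^{-1}\log^2N$. By \eqref{xi}, and by Lemma \ref{lem:oracle}(ii) with $\varepsilon=1/\tau_0$,
\[
\|\E\xi\|^2\gtrsim\log^2N,\qquad\E\|\hat\xi-\E\xi\|^2\lesssim\log N.
\]
Thus $T_M\to\infty$ in probability, uniformly over these alternatives.

(b) Take the pair from Theorem \ref{thm:example} with $\delta=N^{-1/\kappa}$. Replace $F$ by $H+(F-H)/\log N$ and $G$ by $H+(G-H)/\log N$. This leaves $H$ unchanged and divides $\mu$ by $\log N$. Hence $W\ge cN^{-1/\kappa}/\log N$ and $ND\to0$. By \eqref{xi} and Lemma \ref{lem:oracle}(ii), $\E\xi\to0$ and $\hat\xi-\xi\to0$ in probability.

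It is enough to show that every subsequence has a further subsequence along which the power tends to $\alpha$. We may thus assume that the law of $R(Z)$, $Z\sim H$, converges weakly to a law $\nu$ on the unit ball. By Lemma \ref{lem:oracle}(i), $\nu$ has no atoms. Let $\mathcal G$ be the centered Gaussian element whose covariance is that of $\Phi$ under $\nu$. This covariance is nonzero, so $\|\mathcal G\|^2$ has a continuous distribution function $\Upsilon$.

The total variation of $\mu$ tends to zero, so the laws of $R(X_1)$ and $R(Y_1)$ also converge to $\nu$. By Lindeberg's theorem, the finite-dimensional projections of $\xi-\E\xi$ converge in law to those of $\mathcal G$. Let $P_k$ project onto the orthogonal complement of the first $k$ vectors of a fixed orthonormal basis. Then
\[
\limsup_N\E\|P_k(\xi-\E\xi)\|^2\le\int\|P_k\Phi\|^2\,d\nu,
\]
which tends to zero as $k\to\infty$. Therefore $T_M$ converges in law to $\|\mathcal G\|^2$.

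Next, let $p_1,\dots,p_N$ be any deterministic array in the unit ball whose empirical laws converge to $\nu$. We use the central limit theorem for sampling without replacement \cite{Haj}: if uniformly bounded real scores $f_i$ have empirical variance tending to $v$, and $m/N$ stays away from $0$ and $1$, then $\sum c_{\varpi(i)}f_i$ converges in law to a centered normal variable with variance $v$. This gives the convergence of the finite-dimensional projections of $\sum c_{\varpi(i)}\Phi(p_i)$, and \eqref{perm} gives the same bound for $P_k$ as above. So this sum also converges in law to $\mathcal G$.

Since $\E|\hat R_i-R(Z_i)|\lesssim N^{-1/2}$, the empirical law of the $\hat R_i$ converges to $\nu$ in probability. Passing to almost surely convergent subsequences, we see that the permutation distribution function of the statistic converges to $\Upsilon$, uniformly and in probability. The $p$-value is therefore $1-\Upsilon(T_M)+o_P(1)$, which converges in law to a uniform variable on $(0,1)$. Hence the power tends to $\alpha$. \done

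\begin{thebibliography}{99}
\bibitem{AA} Alberti, G. and Ambrosio, L. (1999). A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.} {\bf 230}, 259--316.
\bibitem{BF} Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. \emph{J. Multivariate Anal.} {\bf 88}, 190--206.
\bibitem{CDS} Curry, J., Dang, X. and Sang, H. (2019). A rank-based Cram\'er-von-Mises-type test for two samples. \emph{Braz. J. Probab. Stat.} {\bf 33}, 425--454. Statements and proofs are cited from arXiv:1802.06332.
\bibitem{DS} Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc.} {\bf 118}, 192--207.
\bibitem{DW} Dunkl, C. F. and Williams, K. S. (1964). A simple norm inequality. \emph{Amer. Math. Monthly} {\bf 71}, 53--54.
\bibitem{FG} Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} {\bf 162}, 707--738.
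\bibitem{GJPS} Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.
\bibitem{Haj} H\'ajek, J. (1961). Some extensions of the Wald-Wolfowitz-Noether theorem. \emph{Ann. Math. Statist.} {\bf 32}, 506--523.
\bibitem{HBCM} Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} {\bf 49}, 1139--1165.
\bibitem{HWAH} Hertrich, J., Wald, C., Altekr\"uger, F. and Hagemann, P. (2024). Generative sliced MMD flows with Riesz kernels. \emph{International Conference on Learning Representations}. arXiv:2305.11463.
\bibitem{HR} Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} {\bf 16}, 665--670.
\bibitem{KBW} Kim, I., Balakrishnan, S. and Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. \emph{Ann. Statist.} {\bf 48}, 3417--3441.
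\bibitem{Kol} Koltchinskii, V. I. (1997). $M$-estimation, convexity and quantiles. \emph{Ann. Statist.} {\bf 25}, 435--477.
\bibitem{Pin} Pinkus, A. (1976). A simple proof of the Hobby-Rice theorem. \emph{Proc. Amer. Math. Soc.} {\bf 60}, 82--84.
\bibitem{SR} Sz\'ekely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} {\bf 143}, 1249--1272.
\end{thebibliography}

\end{document}
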